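\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\pr}{{\bf Pr}}
\newcommand{\ex}{{\bf E}}
\newcommand{\opt}{\phi_{OPT}(X)}
\newcommand{\etal}{{\it et al.}}

\begin{document}

\title{A simple bad instance for k-means++ on a line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The k-means++ seeding algorithm chooses $k$ centers one after another, favoring points that are far from the centers it already has. Jaiswal, Jain and Yadav~\cite{jjy13} showed that on a certain planar dataset it comes within a fixed constant factor of the optimum only with probability exponentially small in $k$. We prove their theorem, with better constants, from one distance estimate and one union bound. The dataset lies on a line, and on it k-means++ behaves almost exactly like weighted sampling without replacement. A change of weights and a short additional argument give, again on a line, the logarithmic lower bound that Bhattacharya, Jaiswal and Ailon~\cite{bja16} proved in the plane.
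\end{abstract}

\section{Introduction}

We are concerned with the following standard formulation of clustering.
\begin{quote}
{\bf (k-means problem)}: The input is a finite multiset $X \subset \mathbb{R}^d$ and an integer $k$. The cost of $Y \subseteq X$ under a set $C$ of centers is $\phi_C(Y) = \sum_{y \in Y} \min_{c \in C} \|y-c\|^2$. The task is to minimize $\phi_C(X)$ using $k$ centers. The {\em discrete} version requires $C \subseteq X$.
\end{quote}
The problem is NP-hard already in the plane~\cite{mnv12}. It is usually attacked with Lloyd's local search, whose outcome depends on the starting centers. Arthur and Vassilvitskii~\cite{av07} proposed choosing these as follows.
\begin{quote}
{\bf (k-means++ seeding)}: Start with $C = \{c\}$ for a uniformly random $c \in X$. In each of $k-1$ further {\em rounds}, add one point to $C$, taking $x \in X$ with probability $\phi_C(\{x\})/\phi_C(X)$.
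\end{quote}
If this procedure were nearly optimal with probability $1/poly(k)$, then the best of polynomially many runs would very likely be nearly optimal. This is known to fail even in two dimensions. Our purpose is to give a short proof of that fact.

\subsection{Related work}
Arthur and Vassilvitskii~\cite{av07} proved that the worst-case expected approximation factor is $\Theta(\log k)$, and Aggarwal \etal~\cite{adk09} simplified the lower bound. The constants were sharpened by Makarychev \etal~\cite{mrs20} and by Kaplan and Naori~\cite{kn26}, and a preprint of Reddy~\cite{r26} determines the exact factor. Brunsch and R\"{o}glin~\cite{br13} constructed high dimensional datasets on which the factor exceeds $(2/3-\epsilon)\ln k$ with overwhelming probability, and asked what happens in low dimension.

The two works closest to ours address that question. Jaiswal \etal~\cite{jjy13} proved that for $k \geq 10^3$ and $\eta = 0.999$, there is a planar dataset on which k-means++ beats the factor $(9-\eta)/8$ for the discrete problem with probability at most $2\sqrt{k}\cdot 2^{-k/300}$. Their proof treats an initial phase separately and compares the remaining rounds with a biased urn process, which is estimated by Stirling's formula and a numerical plot. Bhattacharya \etal~\cite{bja16} reached the factor $\delta \log k$ in the plane for fixed $0<\delta < 1/120$, with probability bound $2^{-k} + \exp(-(k-1)^{1-120\delta-o(1)})$. They determine the optimal clustering of their instance, reduce to a Markov chain as in~\cite{br13}, and apply Hoeffding's inequality to truncated waiting times.

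\subsection{Main Results}
Let $\opt$ denote the optimal cost in the discrete version. The unrestricted optimum is no larger, so both theorems below hold for it as well.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $k \geq 2$ there is a dataset $X$, contained in a line in $\mathbb{R}^2$, on which the output $C$ of k-means++ satisfies
\[
\pr[\phi_C(X) \leq 1.007 \cdot \opt] \leq 2 \cdot 2^{-k/2}.
\]
\end{theorem}

This contains the main theorem of~\cite{jjy13}, because $(9-\eta)/8 = 1.000125$ and $2\cdot 2^{-k/2} \leq 2\sqrt{k}\cdot 2^{-k/300}$. The complete proof is in Section~\ref{sec:main}. The same construction gives larger factors, as we show separately in Section~\ref{sec:large}.

\begin{theorem}\label{thm:large}
For all integers $k, r \geq 2$ there is a dataset $X$, contained in a line in $\mathbb{R}^2$, on which the output $C$ of k-means++ satisfies
\[
\pr[\phi_C(X) \leq 0.95\, r \cdot \opt] \leq 3 \cdot 2^{-k/(r4^r)}.
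\]
\end{theorem}

The case $r=3$ gives the factor $2.85$ with probability bound $3\cdot 2^{-k/192}$. This covers the factor $(9-\eta)/4$ that is stated in~\cite{jjy13} for the non-discrete version. For fixed $0<\delta<2/3$, the choice $r = \lceil (\delta \ln k)/0.95 \rceil$ has $4^r \leq 4k^{1.46\delta}$. So for large $k$ the factor $\delta \ln k$ is achieved with probability at most $\exp(-k^{1-1.5\delta})$, which strengthens the bound of~\cite{bja16} quoted above.

\subsection{Our techniques}
Three ingredients of the construction come from earlier work.
\begin{enumerate}
\item[(a)] Distances vary geometrically, and multiplicities compensate for them~\cite{jjy13}.
\item[(b)] A very large number of points at the origin attracts the first center~\cite{bja16}.
\item[(c)] There are $k-1$ locations that deserve a center, and one large cluster on which centers are wasted. Makarychev \etal~\cite{mrs20} use this pattern to bound the expected cost from below, with a high dimensional simplex as the large cluster. It also appears in~\cite{kn26,r26}.
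\end{enumerate}
The simplification is to give every {\em location} a scale of its own, where \cite{jjy13,bja16} arrange $k$ clusters with internal structure. The analysis then reduces to three observations.
\begin{itemize}
\item {\bf Observation 1}: Until a location is chosen, its cost stays within $2\%$ of a weight that we may prescribe freely. We use the weights $2$ (heavy) and $1$ (light).
\item {\bf Observation 2}: A nearly optimal solution must choose at least half of the $k-1$ heavy locations.
\item {\bf Observation 3}: Light locations are so numerous that each round chooses a heavy one with probability at most $1/8$, whatever happened before.
\end{itemize}
Since the last bound is the same in every round, we need not follow how the process evolves. We also never need to identify the optimal clustering.

\section{Proof of the Main Theorem}\label{sec:main}

Let $n = k-1$ be the number of rounds. Given positive integer {\em weights} $w_1, \dots, w_N$, define a dataset $X$ as follows.
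\begin{quote}
{\bf (The instance)}: For $1 \leq i \leq N$, let $A_i$ consist of $w_i \cdot 100^{2i}$ points at the {\em site} $p_i = (100^{-i}, 0)$. Let $X$ consist of $A_1, \dots, A_N$ and $2^k \sum_i |A_i|$ points at the origin.
\end{quote}
Let $E$ be the event that the first center is the origin, so that $\pr[\neg E] < 2^{-k}$. A site is {\em covered} by $C$ if it belongs to $C$. The points at a covered site cost nothing, and the following lemma describes the other sites.

\begin{lemma}\label{lem:site}
If $C \subseteq X$ contains the origin and does not cover $p_i$, then
\[
0.98\, w_i \leq \phi_C(A_i) \leq w_i.
\]
\end{lemma}
\begin{proof}
Every center has norm at most $\|p_i\|/100$ or at least $100\|p_i\|$, and one center is the origin. So the distance from $p_i$ to $C$ lies between $0.99\|p_i\|$ and $\|p_i\|$. Now use $|A_i|\cdot\|p_i\|^2 = w_i$ and $0.99^2 > 0.98$. \qed
\end{proof}

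For the rest of this section, take $n$ {\em heavy} sites of weight $2$ and $18n$ {\em light} sites of weight $1$, in any order. Placing centers at the origin and the heavy sites shows that
\begin{equation}\label{eq:opt}
\opt \leq 18n.
\end{equation}
Suppose that $C$ consists of the origin and at most $n$ sites, of which $h$ are heavy. The total weight is $20n$ and the covered weight is at most $n+h$. Hence, by Lemma~\ref{lem:site},
\begin{equation}\label{eq:cost}
\phi_C(X) \geq 0.98\,(19n - h).
\end{equation}
It remains to see that k-means++ covers few heavy sites.

\begin{lemma}\label{lem:few}
Given $E$, k-means++ covers at least $n/2$ heavy sites with probability at most $2^{-n/2}$.
\end{lemma}
\begin{proof}
In every round the heavy sites together cost at most $2n$, while (\ref{eq:cost}) with $h \leq n$ shows that the total cost exceeds $16n$. So the round picks a heavy site with probability at most $1/8$, conditioned on any history. For a fixed set of $\lceil n/2 \rceil$ rounds, the probability that all of them pick heavy sites is therefore at most $8^{-n/2}$. There are at most $2^n$ such sets, and $2^n \cdot 8^{-n/2} = 2^{-n/2}$. \qed
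\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $E$ occurs and fewer than $n/2$ heavy sites are covered, then (\ref{eq:cost}) and (\ref{eq:opt}) give
\[
\phi_C(X) \geq 0.98 \cdot 18.5\,n = 18.13\,n > 1.007 \cdot \opt.
\]
By Lemma~\ref{lem:few}, the remaining outcomes have probability at most $2^{-k} + 2^{-(k-1)/2}$, which is at most $2\cdot 2^{-k/2}$ for $k \geq 2$. \qed
\end{proof}

\begin{remark}
Only the norms of the sites were used. To obtain a dataset that spans the plane, one may move $p_1$ to $(0, 1/100)$ and keep the proof unchanged.
\end{remark}

\section{Larger Approximation Factors}\label{sec:large}

To force a larger factor we make the heavy sites heavier. Light sites then become likely only as the heavy ones run out. This produces a harmonic sum, as it does in~\cite{av07,br13,bja16}. We turn the sum into a tail bound by the usual exponential moment method.

\begin{proof}[of Theorem~\ref{thm:large}]
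Let $a = \lfloor k/(r4^r) \rfloor$ and $m = (r-1)a$. We may assume $a \geq 1$, since otherwise the claimed bound exceeds $1$. Use the instance of Section~\ref{sec:main} with $n = k-1$ heavy sites of weight $97k$ and $100k$ light sites of weight $a$. As before, $\opt \leq 100ka$.

Condition on $E$ throughout this paragraph and the next. Each round covers a new site, so at least $99k$ light sites always remain uncovered. By Lemma~\ref{lem:site} they cost at least $0.98 \cdot 99ka \geq 97ka$. Let $\ell_t$ be the number of light sites picked in the first $t$ rounds. At the end exactly $\ell_n$ heavy sites are uncovered. Thus $\ell_n \geq m$ implies
\[
\phi_C(X) \geq 97ka + 0.98\cdot 97km > 95k(a+m) = 95kra \geq 0.95\,r\cdot\opt.
\]

Next we bound the probability that $\ell_n < m$. If $\ell_{t-1} < m$, then the number of uncovered heavy sites before round $t$ is $n-(t-1)+\ell_{t-1} \leq n-t+m$, and each of them costs at most $97k$. So round $t$ picks a light site with probability at least
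\[
q_t = \frac{97ka}{97ka + 97k(n-t+m)} = \frac{a}{ra+n-t}.
\]
Comparison with an integral gives
\[
\sum_{t=1}^n q_t = \sum_{j=0}^{n-1} \frac{a}{ra+j} \geq a \ln\frac{ra+n}{ra} \geq a \ln \frac{k}{ra} \geq ra \ln 4.
\]
Put $Z_t = 2^{-\ell_t}$ if $\ell_t < m$, and $Z_t = 0$ otherwise. Then $Z_0 = 1$, and the expectation of $Z_t$ given the first $t-1$ rounds is at most $(1-q_t/2)Z_{t-1}$. By Markov's inequality,
\[
\pr[\ell_n < m \mid E] \leq 2^m\, \ex[Z_n \mid E] \leq 2^m \exp\Big(-\frac{1}{2}\sum_{t=1}^n q_t\Big) \leq 2^{m-ra} = 2^{-a}.
\]

Adding $\pr[\neg E]$, we find that the probability in the theorem is at most $2^{-k} + 2^{-a} \leq 3\cdot 2^{-k/(r4^r)}$. \qed
\end{proof}

\section{The k-median Problem}
Replacing squared distances by distances, in both the objective and the sampling rule, gives the k-median problem and the seeding procedure considered for it in~\cite{jjy13}. In this setting we put $w_i \cdot 100^{i}$ points at $p_i$. Once the origin is a center, an uncovered site costs between $0.99\,w_i$ and $w_i$, so Lemma~\ref{lem:site} remains true. Distances enter our proofs only through that lemma. Theorems~\ref{thm:main} and~\ref{thm:large} therefore hold for k-median with the same constants.

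\section{Conclusions and Open Problems}
On geometrically spaced sites, k-means++ imitates sampling without replacement with any weights we like. Two distinct weights suffice to recover the planar lower bounds of~\cite{jjy13} and~\cite{bja16}, and the second dimension is not needed.

Our datasets have $O(k)$ distinct locations. As in those two papers, however, the number of points and the ratio of the largest to the smallest nonzero distance are exponential in $k$, here with a much larger base. We do not know whether Theorem~\ref{thm:large} has an analogue in fixed dimension when both quantities must be polynomial in $k$.

\end{document}
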